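# Bounding the minimal solution of $M$-matrix algebraic Riccati equations with uncertain rates

Claude

*Autonomous unpublished manuscript*

**Abstract** The first-return probabilities of a fluid queue form the $m\times n$ minimal nonnegative solution $S$ of an algebraic Riccati equation associated with an $M$-matrix $K$ with zero row sums. We let the off-diagonal entries of $K$ vary in intervals, keep the row sums zero, and ask for the range of an entry of $S$ to within $\varepsilon$. Assuming that all queues in the family are irreducible and stable, we classify this problem for every fixed value of $m$ or of $n$. For $n\le 2$ the extremes occur at vertices and can be computed in time polynomial in the input size and $\log(1/\varepsilon)$. For $m=1$ they can be computed in time polynomial in the input size and $1/\varepsilon$, but the problem is NP-hard when $\varepsilon$ is given in binary. For each $m\ge2$, and for each $n\ge3$, it is NP-hard for a fixed small $\varepsilon$. We also show that, in large enough dimension, a sum of entries of $S$ can approximate any continuous $[0,1]$-valued function of a single rate in $[1,2]$.

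**Keywords** Algebraic Riccati equation · $M$-matrix · Minimal nonnegative solution · Fluid queue · Interval data · NP-hardness

**Mathematics Subject Classification** 15A24 · 60J22 · 65G40 · 68Q17

## 1 Introduction

This paper concerns the $M$-matrix algebraic Riccati equation (MARE)

$$\mathcal R(X)=XCX-XD-AX+B=0, \tag{1}$$

in which the unknown $X$ is $m\times n$ and

$$K=\begin{bmatrix}D&-C\\-B&A\end{bmatrix}$$

has nonpositive off-diagonal entries and zero row sums. Thus $-K$ generates a Markov chain on $N=m+n$ *phases*, which jumps from $a$ to $b\neq a$ at the *rate* $r_{ab}=-k_{ab}$. The first $n$ phases are *down phases* and the last $m$ are *up phases*. In the associated fluid queue [17], the level falls during down phases and rises during up phases.

Inequalities between matrices are entrywise, $\mathbf 1$ is a vector of ones, $e_j$ is a unit vector, and $\|\cdot\|$ is the maximum absolute row sum. A matrix $X\geq0$ is *stochastic* if $X\mathbf 1=\mathbf 1$.

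If $K$ is irreducible, there is a unique positive vector $u=(u_1^T,u_2^T)^T$, with $u_1\in\mathbb R^n$, such that $u^TK=0$ and $u^T\mathbf 1=1$. We call $K$ *stable* if

$$\mu=u_1^T\mathbf 1-u_2^T\mathbf 1>0 .$$

This is the condition for the queue to have a stationary distribution. The following facts can be found in [10, 12].

**Theorem 1** *If $K$ is irreducible and stable, then (1) has a minimal nonnegative solution $S=S(K)$, this solution is stochastic, and $W=A-SC$ is a nonsingular $M$-matrix.*

Guo [11] uses Newton-like methods to follow $S$ while an uncertain entry of $K$ varies, and notes that several parameters can be treated likewise. His procedure rests on a comparison theorem [10, Theorem 2.4], by which $S$ increases when entries of the $M$-matrix decrease. The range of $S$ is then determined by two extreme equations.

Example 3 of [11] contains two parameters. The parameter $q$, which is swept, changes a row sum of $K$. The parameter $p$ changes rates and preserves the row sums, as every perturbation of a Markov generator must. Two distinct matrices with zero row sums are never comparable, so the comparison theorem says nothing about parameters of the second kind. We ask whether the range of $S$ can still be found for them.

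Given rational numbers $0\le\underline r_{ab}\le\overline r_{ab}$, let the *box* $\mathcal K$ consist of all $K$ with

$$K\mathbf 1=0,\qquad \underline r_{ab}\le r_{ab}\le\overline r_{ab}\quad(a\ne b).$$

A *vertex* has every rate at an endpoint. The box is *admissible* if all its members are irreducible and stable. The *range problem* is to compute, for an admissible box and given $i,j,\varepsilon$, the minimum and maximum of $S_{ij}(K)$ over $\mathcal K$ with absolute error at most $\varepsilon$. We write $L$ for the number of bits describing the box. Table 1 gives our results when one block size is fixed and the other is part of the input.

**Table 1** Complexity of the range problem

| Fixed size | Result | Theorems |
|---|---|---|
| $n\le2$ | extremes at vertices; polynomial in $L$ and $\log(1/\varepsilon)$ | 2, 3 |
| $m=1$ | polynomial in $L$ and $1/\varepsilon$; NP-hard for $\varepsilon$ in binary | 4, 6 |
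| any $m\ge2$, or any $n\ge3$ | NP-hard for some fixed $\varepsilon>0$ | 8 |

Earlier sensitivity results for the MARE give perturbation bounds or derivatives [2, 7, 12, 19], rather than the range. For finite Markov chains with interval data, extreme absorption probabilities are attained at vertices and can be found in polynomial time [5, 9]. For general interval linear systems the range problem is NP-hard [18].

The closest work that we know concerns decision processes. Ajdarów et al. [1] prove NP-hardness results for one-counter decision processes under strategies with restricted dependence on the counter. Junges et al. [14] prove hardness for finite models in which many parameters are shared between transitions. Here the rates vary independently and one block size is fixed. To our knowledge, the resulting classification is new.

## 2 Preliminary results

We repeatedly use the following fact. If $M$ is a nonsingular $M$-matrix, $-V$ is a Markov generator, and $MZ+ZV=F$, then

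$$Z=\int_0^\infty e^{-tM}Fe^{-tV}\,dt,\qquad \|Z\|\le\|M^{-1}\|\,\|F\|. \tag{2}$$

The bound holds because $e^{-tM}\ge0$ and $e^{-tV}$ is stochastic. Direct multiplication also gives

$$\mathcal R(X)=-\begin{bmatrix}X&I\end{bmatrix}K\begin{bmatrix}I\\X\end{bmatrix},\qquad \begin{bmatrix}S&I\end{bmatrix}K=W\begin{bmatrix}-S&I\end{bmatrix}. \tag{3}$$

**Lemma 1** *Let $K$ be irreducible and stable, and let $X$ be stochastic. Then $-(D-CX)$ is a Markov generator and*

$$W(S-X)+(S-X)(D-CX)=\mathcal R(X). \tag{4}$$

*Proof* We have $CX\ge0$ and $(D-CX)\mathbf 1=D\mathbf 1-C\mathbf 1=0$. To obtain (4), expand its left side and use $AS+SD-SCS=B$. $\square$

Taking $X=S(K')$ and using (2) and (3), we get $\|S(K)-S(K')\|\le2\|W^{-1}\|\|K-K'\|$. So $S$ is continuous on an admissible box.

Multiplying $K$ by a positive constant does not change $S$. In the next lemma and in Section 3 we may therefore assume that all endpoints are integers, none larger than $H$.

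**Lemma 2** *Every member of such an admissible box satisfies*

$$\|W^{-1}\|\le\Gamma:=2N^2(2NH)^{2N}.$$

*Proof* Every minor of $K$ has modulus at most $G=(2NH)^N$. Let $\tau_a$ be the principal minor obtained by deleting row and column $a$. Then $\tau_a>0$ and $u_a=\tau_a/\sum_b\tau_b$.

Each rate occurs in only one row of $K$. Hence $\tau_N$ and $\mu\sum_b\tau_b$ are affine in each rate separately. They attain their minima at vertices, where they are positive integers. Thus $\tau_N\ge1$ and $\mu\ge1/(NG)$ throughout the box.

Let $g$ have entries $\mu-1$ in the down phases and $\mu+1$ in the up phases. Since $u^Tg=0$, the system $Kh=g$ has a solution whose last entry is zero. Cramer's rule gives $\|h\|\le2NG$. By (3),

$$W\begin{bmatrix}-S&I\end{bmatrix}h=\begin{bmatrix}S&I\end{bmatrix}g=2\mu\mathbf 1 .$$

As $W^{-1}\ge0$, we conclude that $\|W^{-1}\|=\|W^{-1}\mathbf 1\|\le\|h\|/\mu\le\Gamma$. $\square$

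Our examples will first be built with $C=0$. The next lemma makes them admissible.

**Lemma 3** *Suppose that in every member of a box we have $C=0$, $A$ is nonsingular with $\|A^{-1}\|\le T$, and each down phase can be reached from an up phase. Write $D^0$ for the upper left block and put*

$$S^0=\int_0^\infty e^{-tA}Be^{-tD^0}\,dt .$$

*For rational $0<\theta<1/T$, replace $C$ by $(\theta/m)\mathbf 1\mathbf 1^T$ and $D^0$ by $D^0+\theta I$. Then the new box is admissible, and $\|S-S^0\|\le2\theta T$ for corresponding members.*

*Proof* Since $A$ is nonsingular, each up phase leads to a down phase. Each down phase now leads to all up phases, so $K$ is irreducible. From $u_2^TA=u_1^TC$ we get $u_2^T\mathbf 1\le\theta T\,u_1^T\mathbf 1$, so $K$ is stable. Finally,

$$A(S-S^0)+(S-S^0)D^0=SCS-\theta S .$$

The right side has norm at most $2\theta$, and (2) applies. $\square$

The matrix $S^0$ has a simple meaning. Start the chain with $C=0$ in up phase $i$, and let $\tau$ be the time at which it enters the down phases. Then $S^0_{ij}$ is the probability that it is in down phase $j$ after a further time $\tau$.

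## 3 Two tractable cases

If $n=1$, then $S=\mathbf 1$. Let $n=2$, so that $S(K)$ is determined by its first column $s(K)$. For $s\in[0,1]^m$ put

$$X(s)=\begin{bmatrix}s&\mathbf 1-s\end{bmatrix},\qquad \bar s=(1,0,s_1,\dots,s_m)^T,\qquad f_K(s)=\mathcal R(X(s))e_1 .$$

By (3),

$$f_K(s)=\begin{bmatrix}X(s)&I\end{bmatrix}(-K\bar s),\qquad(-K\bar s)_a=\sum_{b\ne a}r_{ab}(\bar s_b-\bar s_a). \tag{5}$$

Let $K[s]$ be the vertex with $r_{ab}=\overline r_{ab}$ when $\bar s_b>\bar s_a$, and $r_{ab}=\underline r_{ab}$ otherwise. It maximizes all entries of $-K\bar s$ at once. Hence

$$f_K(s)\le f_{K[s]}(s)\qquad(K\in\mathcal K). \tag{6}$$

The following lemma takes the place of the usual comparison theorem.

**Lemma 4** *Let $n=2$, let $K$ be irreducible and stable, and let $s\in[0,1]^m$. Then*

$$s(K)-s=(W+\lambda I)^{-1}f_K(s)$$

*for some $\lambda\ge0$. Moreover, $0\le(W+\lambda I)^{-1}\le W^{-1}$.*

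*Proof* We have $S-X(s)=(s(K)-s)\,(1,-1)$. The matrix $V=D-CX(s)$ is $2\times2$ with zero row sums, so $(1,-1)V=\lambda(1,-1)$ with $\lambda=\operatorname{tr}V\geq0$. Now take the first column of (4). The last assertion holds for every nonsingular $M$-matrix. $\square$

This leads to an analogue of policy iteration for interval Markov chains (compare [9]).

**Algorithm 1** Choose $K_0\in\mathcal K$. For $k=0,1,\dots$, compute $s^{(k)}=s(K_k)$ and set $K_{k+1}=K[s^{(k)}]$.

**Theorem 2** *Let $\mathcal K$ be admissible and $n=2$.*

(a) *The sequence $s^{(k)}$ is nondecreasing. After finitely many steps Algorithm 1 reaches a vertex $K_*$ with $s(K)\le s(K_*)$ for all $K\in\mathcal K$.*

(b) *If one rate varies and the others are fixed, then the vector $s(K)$ is either nondecreasing or nonincreasing.*

*Proof* By (6), $f_{K_{k+1}}(s^{(k)})\ge f_{K_k}(s^{(k)})=0$. Lemma 4 gives $s^{(k+1)}\ge s^{(k)}$. There are finitely many vertices, so $s^{(k+1)}=s^{(k)}$ for some $k$. Then $f_K(s^{(k)})\le f_{K_{k+1}}(s^{(k)})=0$ for all $K$, and Lemma 4 proves (a).

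Suppose that $K$ and $K'$ differ only in the rate from $a$ to $b$, and let $s=s(K)$. By (5), $f_{K'}(s)$ is a nonnegative vector multiplied by $(r'_{ab}-r_{ab})(\bar s_b-\bar s_a)$. If $\bar s_b=\bar s_a$ at one value of the rate, then $s(K)$ is constant by Lemma 4. Otherwise $\bar s_b-\bar s_a$ keeps its sign by continuity, and Lemma 4 proves (b). $\square$

Exchanging the two down phases gives the minimum of $s(K)$. We do not claim a polynomial bound on the number of steps of Algorithm 1, and use a different method to obtain polynomial time.

**Theorem 3** *For $n=2$, the range problem can be solved in time polynomial in $L$ and $\log(1/\varepsilon)$.*

*Proof* It suffices to approximate $s(K_*)$. Put $g(s)=-K[s]\bar s$. For $s\in[0,1]^m$, its first two entries are

$$g_1(s)=-\sum_{b\ne1}\underline r_{1b}(1-\bar s_b),\qquad g_2(s)=\sum_{b\ne2}\overline r_{2b}\bar s_b .$$

Both are nondecreasing in $s$, and $-g_1,g_2\in[0,NH]$.

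For $\alpha,\beta\in[0,NH]$ and $K\in\mathcal K$, let $z_K$ solve

$$(A+(\alpha+\beta)I)z_K=Be_1+\beta\mathbf 1 .$$

The coefficient matrix is a nonsingular $M$-matrix and $A\mathbf 1=B\mathbf 1$, so $0\le z_K\le\mathbf 1$. Differentiation shows that $z_K$ is nonincreasing in $\alpha$ and nondecreasing in $\beta$. The argument for Theorem 2(a), applied to these linear systems, shows that one of the vectors $z_K$ dominates all the others. This vector $z=z(\alpha,\beta)$ satisfies

$$g_{2+i}(z)-\alpha z_i+\beta(1-z_i)=0,\qquad i=1,\dots,m. \tag{7}$$

Any vector satisfying (7) with "$\le$" in place of "$=$" dominates every $z_K$. So $z(\alpha,\beta)$ is the unique minimizer of $\mathbf 1^Tz$ under those inequalities. Each $g_{2+i}$ is a sum of maxima of two affine functions, so this is a linear program of polynomial size.

Order the pairs $(\alpha,\beta)$ by decreasing $\alpha$ and increasing $\beta$. The map

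$$(\alpha,\beta)\mapsto\bigl(-g_1(z(\alpha,\beta)),\,g_2(z(\alpha,\beta))\bigr)$$

preserves this order. It still does so if both values are rounded down to multiples of $\delta=1/\lceil\Gamma/\varepsilon\rceil$. An order-preserving self-map of a $q\times q$ grid has a fixed point, and one can be found with $O(\log^2q)$ evaluations [6]. We thus find, in polynomial time, a pair for which $|g_1(z)+\alpha|\le\delta$ and $|g_2(z)-\beta|\le\delta$. By (5) and (7),

$$\bigl|f_{K[z]}(z)_i\bigr|=\bigl|z_i(g_1(z)+\alpha)+(1-z_i)(g_2(z)-\beta)\bigr|\le\delta .$$

Lemmas 2 and 4, together with (6), now give $s(K)\le z+\varepsilon\mathbf 1$ for all $K$, and $s(K[z])\ge z-\varepsilon\mathbf 1$. $\square$

**Theorem 4** *For $m=1$, the range problem can be solved in time polynomial in $L$ and $1/\varepsilon$.*

*Proof* Here $W$ is a number in $[1/\Gamma,NH]$. For $\lambda>0$ define the row vector $x_K(\lambda)=B(D+\lambda I)^{-1}$. Equation (1) says that $S=x_K(W)$. Since $x_K$ is entrywise nonincreasing and $S\mathbf 1=1$,

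$$\|x_K(\lambda)-S\|=|x_K(\lambda)\mathbf 1-1|. \tag{8}$$

Also $S-x_K(\lambda)=(\lambda-W)S(D+\lambda I)^{-1}$ and $\|(D+\lambda I)^{-1}\|\le1/\lambda$. So the quantity in (8) is at most $\varepsilon$ when $W\le\lambda\le(1+\varepsilon)W$.

Cover $[1/\Gamma,NH]$ by intervals $[2^k,2^{k+1}]$ and divide each into $\lceil1/\varepsilon\rceil$ equal parts. For each division point $\lambda$, impose the following linear constraints on $x\geq0$, on $B$ within its intervals, and on variables $z_{ab}$. Here $a$ runs over the down phases and $b\ne a$ over all phases:

$$\underline r_{ab}x_a\le z_{ab}\le\overline r_{ab}x_a,\qquad \lambda x_a+\sum_{b\ne a}z_{ab}-\sum_{c\le n,\ c\ne a}z_{ca}=B_a,\qquad|x\mathbf 1-1|\le\varepsilon .$$

With $z_{ab}=r_{ab}x_a$, the first two groups say exactly that $x=x_K(\lambda)$ for some $K\in\mathcal K$. By (8), every feasible $x$ is within $\varepsilon$ of some $S(K)$. Conversely, every $S(K)$ is within $\varepsilon$ of a feasible $x$ for some division point. It therefore suffices to minimize and maximize $x_j$ over these polynomially many polytopes. $\square$

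## 4 One uncertain rate

From now on we describe boxes by listing their transitions. Rates that are not mentioned are zero, and Lemma 3 is applied at the end. We first show that Theorem 2 fails for $n=3$.

*Example 1* Let $m=1$, $n=3$ and $a>1$. The up phase jumps to down phase 1 at the uncertain rate $p\in[a^{-2},a^2]$. The down transitions $1\to2$ and $2\to3$ have rates $a$ and $1/a$. Then

$$S^0_{12}=\frac a{a+p}\cdot\frac p{p+1/a}.$$

This is at most $1/(a+1)$ at both endpoints, but equals $a^2/(a+1)^2$ at $p=1$. For large $a$ and sufficiently small $\theta$, the entry $S_{12}$ is thus close to 0 at both vertices and close to 1 between them.

In higher dimension, sums of entries can behave arbitrarily. The proof below uses the sampling idea of Bernstein's proof of the Weierstrass theorem, with the fluid level storing the sample. A *path* of length $k$ and rate $r$ consists of $k$ phases visited in succession, each left at rate $r$.

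**Theorem 5** *Let $f:[1,2]\to[0,1]$ be continuous and let $\varepsilon>0$. There are an admissible box with a single uncertain rate $p\in[1,2]$ and a set $J$ of down phases such that*

$$\Bigl|\sum_{j\in J}S_{1j}(p)-f(p)\Bigr|\le\varepsilon\qquad(1\le p\le2).$$

*Proof* Extend $f$ continuously to $[0,\infty]$ by constants. Up phase 1 jumps at rate $p$ into a path of length $h\ell$, and at rate 1 into a path of length $h$. Both paths consist of up phases and have rate 1. On leaving either path, the chain returns to up phase 1 with probability $1-\beta$ and otherwise enters down phase 0. The down phases are numbered $0,\dots,h\ell^2$. Each jumps to the next at rate 1, and the last is absorbing.

Let $k_1$ and $k_2$ count the passages through the first and second path. Their sum is geometric with mean $1/\beta$, and each passage independently uses the first path with probability $p/(1+p)$. By the weak law of large numbers, we can fix $\beta$ so that $\mathbb E|f(k_1/k_2)-f(p)|\le\varepsilon/5$ for all $p\in[1,2]$. Next fix $\ell$ with $\mathbb P(k_1+k_2\ge\ell)\le\varepsilon/5$, and an integer $d\ge5/\varepsilon$.

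Put $j$ in $J$ when both of the following hold:

- the integer nearest to $j/h$ is $\ell a+b$, with integers $a,b\ge0$ and $1\le a+b<\ell$;
- the remainder of $j$ modulo $d$ is less than $d\,f(a/b)$.

Condition on $(k_1,k_2)=(a,b)$ with $a+b<\ell$, and let $h\to\infty$. Then $\tau/h\to\ell a+b$ in probability, uniformly in $p$. The final down phase is $\min(Z,h\ell^2)$, where $Z$ given $\tau$ is Poisson with mean $\tau$. Thus $Z/h\to\ell a+b<\ell^2$, and $Z$ becomes uniformly distributed modulo $d$. The conditional probability of ending in $J$ therefore tends to a number within $1/d$ of $f(a/b)$.

For large $h$, the sum of the $S^0_{1j}$ over $J$ is consequently within $4\varepsilon/5$ of $f(p)$ for all $p$. Lemma 3 completes the proof. $\square$

In particular, no finite sweep of parameter values chosen independently of the equation can bound such a sum between the sample points.

## 5 NP-hardness

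We begin by showing that $1/\varepsilon$ in Theorem 4 cannot be replaced by $\log(1/\varepsilon)$ unless P = NP.

A *program* is a list of functions $g_1,\dots,g_q$ of $p$. Each is a polynomial of degree at most two with rational coefficients, a maximum of two earlier functions, or a linear combination of earlier functions with nonnegative rational coefficients. Subtraction of earlier functions is not allowed.

The next lemma stores a truth assignment in one real number, an idea used by Matsui [15] for multiplicative programming. The repeated folding is related to constructions in [4, 20].

**Lemma 5** *From a Boolean formula in conjunctive normal form one can construct, in polynomial time, a program whose last function $F$ satisfies $\max_{[1,2]}F\ge1/8$ if the formula is satisfiable, and $\max_{[1,2]}F\le-1/8$ otherwise.*

*Proof* Let the formula have $k$ variables and $\ell\geq 1$ nonempty clauses. Define

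$$y_0=2^k(2p-3),\qquad y_j=|y_{j-1}|-2^{k-j}\quad(1\le j\le k),\qquad b_j=2^{k-j}-1\quad(0\le j\le k).$$

Call $p$ *good* if $|y_k|\le1/2$. For good $p$, downward induction gives $1/2\le|y_j|\le2^{k-j}-1/2$ for $j<k$. We then regard the signs $\sigma_j$ of $y_{j-1}$, $1\le j\le k$, as a truth assignment.

Every assignment arises from some $p\in[1,2]$ with $y_k=0$. Indeed, starting from $y_k=0$, the recursion $y_{j-1}=\sigma_j(y_j+2^{k-j})$ gives $1\le|y_{j-1}|\le b_{j-1}$, with the prescribed signs.

Fix a literal, say "$\sigma_i=s$" with $s\in\{+,-\}$. Put $\beta_i^s=1/4$, and let all other $\beta_j^\pm$ be zero. Start from the quadratic polynomials $P_0^\pm=-(y_0\mp b_0)^2$. For $j=1,\dots,k$, writing $b=b_{j-1}\ge1$, define

$$Q_j^\pm=\frac{b+1}{2b}P_{j-1}^\pm+\frac{b-1}{2b}P_{j-1}^\mp+b^2-1,$$

$$P_j^+=\max_\pm\,(P_{j-1}^\pm+\beta_j^\pm),\qquad P_j^-=\max_\pm\,(Q_j^\pm+\beta_j^\pm).$$

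All these operations are allowed in a program. We claim that for good $p$,

$$P_j^\pm=-(y_j\mp b_j)^2+c_j,\qquad c_j=\sum_{l\le j}\beta_l^{\sigma_l}. \tag{9}$$

If (9) holds for $j-1$, expansion gives $Q_j^\pm=-(y_{j-1}\mp1)^2+c_{j-1}$. For $a\ge1$ and $|y|\ge1/2$, the squares $(y\mp a)^2$ differ by $4a|y|\ge2$. Therefore

$$\max_\pm\bigl(-(y\mp a)^2+\beta_j^\pm\bigr)=-(|y|-a)^2+\beta_j^{\operatorname{sign}y}. \tag{10}$$

Apply this with $y=y_{j-1}$, first for $a=b_{j-1}$ and then for $a=1$. Since $|y_{j-1}|-b_{j-1}=y_j-b_j$ and $|y_{j-1}|-1=y_j+b_j$, we obtain (9).

For arbitrary $y$, the left side of (10) is at most $-(|y|-a)^2+\max_\pm\beta_j^\pm$. All operations are monotone, so the same induction gives $P_k^+\le-y_k^2+1/4$ for every $p$.

The function $P_k^+$ attached to the literal is thus negative if $p$ is not good. For good $p$ it equals $-y_k^2+1/4$ if the literal is true, and $-y_k^2$ otherwise. For each clause take the maximum of these functions over its literals. Let $F$ be the sum of these maxima plus the constant $1/8-\ell/4$. A satisfying assignment gives $F=1/8$ at the corresponding $p$. If there is none, then $F\le-1/8$ everywhere. $\square$

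**Theorem 6** *For $m=1$, the range problem with $\varepsilon$ given in binary is NP-hard.*

*Proof* The only up phase is left at the uncertain rate $p\in[1,2]$, so $\tau$ is exponential with rate $p$. Take four down phases forming a cycle $0\to1\to2\to3\to0$ with unit rates. The probability of being in phase 3 at time $\tau$, starting from phase $k$, is

$$v_k(p)=\frac{(1+p)^k}{\sigma(p)},\qquad\sigma(p)=\sum_{k=0}^3(1+p)^k .$$

This follows from the equations $(1+p)v_k=v_{k+1}$ for $k<3$ and $(1+p)v_3=p+v_0$. Put $w(p)=p/\sigma(p)$, so that $w\ge1/40$ on $[1,2]$.

For a polynomial $g$ of degree at most two, write $pg(p)=\sum_{k=0}^3\gamma_k(1+p)^k$. Setting $p=0$ shows that $\sum_k\gamma_k=0$. For small $\delta>0$, the numbers $\pi_k=1/4+\delta\gamma_k$ therefore form a probability vector, and

$$\sum_k\pi_kv_k(p)=\tfrac14+\delta\,w(p)g(p). \tag{11}$$

We now add an acyclic network of down phases leading into the cycle. A *mixing* phase has fixed jump probabilities. A *choice* phase has two successors, with free probabilities $t$ and $1-t$. The *value* of a network phase is $\sum_k\pi_kv_k(p)$, where $\pi_k$ is the probability of entering the cycle at $k$.

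For fixed $p$, backward induction maximizes all values simultaneously. The optimal value is the weighted average of the successors' optimal values at a mixing phase, and their maximum at a choice phase. We say that a phase *represents $g$ at scale $\delta$* if its optimal value is the right side of (11) for all $p\in[1,2]$.

Take the program $g_1,\dots,g_q=F$ of Lemma 5. Let the integer $\Lambda\ge1$ bound the sum of the coefficients in each of its linear combinations. Choose $\delta_0$ small enough for all its polynomials in (11), and put $\delta_r=\delta_0\Lambda^{-r}$. We represent $g_r$ at scale $\delta_r$ as follows.

- For a polynomial, use a mixing phase with the probabilities in (11).
- For $g_r=\sum_{l<r}\alpha_lg_l$, use a mixing phase that jumps to the phase for $g_l$ with probability $\alpha_l\delta_r/\delta_l$. With the remaining probability it jumps to a uniformly chosen phase of the cycle.
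- For a maximum, represent both arguments at scale $\delta_r$ by new mixing phases, as in the preceding case, and join them by a choice phase.

Let the up phase jump to the phase for $F$, and delete unreachable phases. The largest value of that phase, over $p$ and all choices, is at least $1/4+\delta_q/320$ if the formula is satisfiable. Otherwise it is at most $1/4-\delta_q/320$.

It remains to assign rates. Give each mixing phase total rate $R$, and let both rates out of each choice phase lie in $[R,R^2]$. Let $N_0$ be the number of network phases. Each $t$ now ranges over $[1/(R+1),R/(R+1)]$, which changes the largest value by at most $N_0/R$.

The mean time spent in the network is at most $N_0/R$, so $\tau$ expires there with probability at most $2N_0/R$. If it does not, its remainder is again exponential with rate $p$. By Lemma 3 with $T=1$, the maximum of the entry of $S$ belonging to cycle phase 3 differs from the largest value above by at most $3N_0/R+2\theta$.

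Choose $R,\theta,\varepsilon$ with $3N_0/R+2\theta+\varepsilon<\delta_q/320$. All numbers can be written with polynomially many bits, and a solution of the range problem decides satisfiability. $\square$

For the remaining cases we need two known results. Part (a) follows from Håstad's factor $17/16$ for maximum cut [13], because the maximum cut always has at least half the total weight. Part (b) follows from [3, 16].

**Theorem 7**

(a) *For a graph with nonnegative edge weights of total 1, it is NP-hard to compute the weight of a maximum cut to within $1/100$.*

(b) *For every $\gamma>0$ there is an integer $q$ for which the following is NP-hard. We are given a bipartite graph and, for each edge $e=(u,v)$, a map $\pi_e$ of $\{1,\dots,q\}$ into itself. A labelling satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $v$. The task is to distinguish the case where some labelling satisfies all edges from the case where none satisfies more than a fraction $\gamma$.*

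The next construction uses a deadline with two exponential stages. A choice can then have different effects in the two stages, although the rates must be the same in both. A related phenomenon is known for decision processes with two discount factors [8].

**Theorem 8** *For every $\rho>1$ there is an $\varepsilon_0>0$ with the following property. For each fixed $m\ge2$, and for each fixed $n\ge3$, the range problem with $\varepsilon=\varepsilon_0$ is NP-hard, even if $\overline r_{ab}\le\rho\,\underline r_{ab}$ for all $a\ne b$.*

*Proof* Take a graph without loops or isolated vertices, with symmetric weights satisfying $\sum_{i<j}w_{ij}=1$. Let $c_*$ be the weight of a maximum cut. Put $\pi_i=\frac12\sum_jw_{ij}$ and $P_{ij}=w_{ij}/(2\pi_i)$. Choose a rational $\eta\in(0,1)$ with $(1+\eta)^2\le\rho(1-\eta)^2$, and put $\beta=\eta^2/10^4$ and $c=\frac12-\frac\beta3$.

We define a chain with a start phase, phases $a_i,d_i$ for each vertex $i$, and two exits, *accept* and *reject*. Let $R\geq1$.

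- The start phase jumps to $a_i$ at rate $R\pi_i$.
- Phase $a_i$ accepts at rate $3R/8$, rejects at rate $5R/8$, and jumps to $d_i$ at an uncertain rate between $R\frac{1-\eta}{1+\eta}$ and $R\frac{1+\eta}{1-\eta}$.
- Phase $d_i$ jumps to $a_j$ at rate $\beta P_{ij}$, accepts at rate $c$, and rejects at rate $1-c-\beta$.

Thus $a_i$ is followed by $d_i$ with probability $t_i=(1+\eta s_i)/2$, where the $s_i$ range independently over $[-1,1]$.

Let $E_1,E_2$ be exponential variables of rate 1, independent of each other and of the chain. Let $Y$ be the probability of accepting before time $E_1+E_2$. Let $Y_0$ be the same probability when only time spent in the phases $d_i$ is counted. The mean time spent in the other phases is at most $3/R$, and $E_1+E_2$ has density at most 1. Hence $|Y-Y_0|\le3/R$.

Counting time in the second way and starting from $a_i$, let $x_i$ and $y_i$ be the probabilities of accepting before $E_1$ and before $E_1+E_2$. A sojourn in $d_i$ that begins at time zero ends during the first stage of the deadline with probability $1/2$, and during the second with probability $1/4$. Therefore

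$$x_i=\tfrac38(1-t_i)+\tfrac12t_i\bigl(c+\beta(Px)_i\bigr),$$

$$y_i=\tfrac38(1-t_i)+\tfrac12t_i\bigl(c+\beta(Py)_i\bigr)+\tfrac14t_i\bigl(c+\beta(Px)_i\bigr).$$

Inserting the value of $c$, we get

$$x_i=\tfrac38-\tfrac18t_i+\beta t_i\bigl(\tfrac12(Px)_i-\tfrac16\bigr),\qquad y_i=\tfrac38+\beta t_i\bigl(\tfrac12(Py)_i+\tfrac14(Px)_i-\tfrac14\bigr).$$

Since $x_i,y_i\in[0,1]$, it follows that $|x_i-\frac38+\frac18t_i|\le\beta/3$ and $|y_i-\frac38|\le\beta/2$. Substituting these estimates into the second equation gives

$$\Bigl|y_i-\tfrac38-\tfrac\beta{32}\,t_i\bigl(1-(Pt)_i\bigr)\Bigr|\le\frac{\beta^2}3 .$$

Now $Y_0=\sum_i\pi_iy_i$, and

$$\sum_i\pi_it_i\bigl(1-(Pt)_i\bigr)=\tfrac14\Bigl(1-\eta^2\sum_{i<j}w_{ij}s_is_j\Bigr).$$

The sum on the right is affine in each $s_i$, so its minimum over the cube is $1-2c_*$. Consequently

$$\Bigl|\max Y-\frac38-\frac{\beta(1-\eta^2)}{128}-\frac{\beta\eta^2}{64}\,c_*\Bigr|\le\frac{\beta^2}3+\frac3R . \tag{12}$$

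To obtain $m=2$, make all phases of this chain down phases, with both exits absorbing. Precede its start phase by a path of two up phases of rate 1. Then $Y$ is the entry of $S^0$ from the first up phase to *accept*.

To obtain $n=3$, make the start phase and all $a_i,d_i$ up phases. Identify *accept* and *reject* with down phases 1 and 3, and add transitions $1\to2\to3$ of rate 1. Then $1-Y$ is the entry of $S^0$ from the start phase to down phase 3.

For a larger fixed $m$, add up phases that jump to *reject* at rate 1. For a larger fixed $n$, add absorbing down phases, each entered at rate 1 from a new up phase. These additions do not change the relevant entry of $S^0$. In all cases $\|A^{-1}\|$, the largest mean time spent in up phases, is at most 5. Lemma 3 thus adds an error of at most $10\theta$.

Put $\varepsilon_0=\beta\eta^2/25600$. Then $\beta^2/3\le\varepsilon_0$. Choose $R$ and $\theta$ with $3/R\le\varepsilon_0$ and $10\theta\le\varepsilon_0$. By (12), a solution of the range problem determines $c_*$ to within $4\varepsilon_0\cdot64/(\beta\eta^2)=1/100$. The result follows from Theorem 7(a). $\square$

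The equations in this proof are far from the critical case: $\|W^{-1}\|\le5/(1-5\theta)$, and $\|K\|$ is bounded in terms of $\rho$ alone. The constant $\varepsilon_0$ is very small. For larger fixed $n$, however, even a crude estimate of the range is hard to obtain.

**Theorem 9** *For every $0<\varepsilon<1/2$ there is a fixed $n$ for which it is NP-hard to distinguish admissible boxes with $\max S_{ij}\le\varepsilon$ from admissible boxes with $\max S_{ij}\ge1-\varepsilon$.*

*Proof* Take an instance of Theorem 7(b) with $\gamma=\varepsilon/2$, and let $h$ be a large sixth power. The up phases are arranged as follows.

- A start phase jumps, at total rate $h$, to a left vertex $u$ with probability proportional to its degree.
- Phase $u$ jumps to each phase $(u,a)$, $1\le a\le q$, at an uncertain rate in $[h,h^2]$.
- Phase $(u,a)$ picks, at total rate $h$, a uniformly random edge $e=(u,v)$ and enters a path of length $h\pi_e(a)$ and rate $h$, which leads to phase $v$.
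- For each $1\le b\le q$, phase $v$ enters, at an uncertain rate in $[h,h^2]$, a path of length $h(q+1-b)$ and rate $h$, which leads to the first down phase.

The down phases form a path of length $h(q+1)-h^{2/3}$ and rate $h$, followed by a target phase. The target jumps at rate $h^{1/6}$ to an absorbing phase. Thus $n$ depends only on $q$ and $h$.

Let $\tau'$ be the time taken to traverse the down path. Conditionally on $e,a,b$,

$$\tau-\tau'=\pi_e(a)-b+h^{-1/3}+O(h^{-1/2})$$

in the root mean square sense, with a constant depending only on $q$. The chain ends in the target exactly when $0\le\tau-\tau'<E$, where $E$ is an independent exponential variable of mean $h^{-1/6}$. As $h\to\infty$, the probability of this event tends to 1 if $\pi_e(a)=b$, and to 0 otherwise. The entry of $S^0$ from the start to the target is therefore $\mathbb P(\pi_e(a)=b)+o(1)$, uniformly over instances and rates.

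The edge $e$ is uniformly distributed, and each label is drawn from a distribution attached to its vertex. Hence $\mathbb P(\pi_e(a)=b)$ is the expected fraction of edges satisfied by an independent random labelling. In the second case of Theorem 7(b) it is at most $\gamma$. In the first case, give the correct labels rate $h^2$ and the others rate $h$; the probability is then at least $1-2q/h$.

Fix $h$ large in terms of $\varepsilon$, and apply Lemma 3 with $T=2q+4$ and $\theta$ small. $\square$

## 6 Conclusions

When uncertain entries of $K$ must preserve zero row sums, the usual comparison theorem for the MARE no longer applies. For irreducible stable families with two down phases we have proved a substitute, which gives a monotone iteration for the exact range and a polynomial-time method for approximating it. With one up phase, moderate accuracy can be obtained by linear programming, while high accuracy is NP-hard. For every other fixed block size, apart from the trivial case $n=1$, some fixed accuracy is already NP-hard. We have not treated boxes that contain critical or unstable queues.
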